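# Coordinated Robot Navigation with At Most Four Changes of Cluster Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisecting 2-means clustering covers the configuration space of $n$ disjoint balls by strata indexed by binary trees. Arslan, Guralnik and Koditschek used this cover to steer almost every configuration to a given goal without collisions. Their controller changes tree up to $(n-1)(n-2)/2$ times and takes $O(n^2)$ operations per evaluation. We show that four changes always suffice. The setting is theirs: centralized control of perfectly sensed, velocity-actuated balls of arbitrary radii in obstacle-free $\mathbb R^d$, $d\ge2$, with trees supported by the start and by the goal given as input. Our hybrid controller converges without collisions from every initial configuration, changes tree at most four times, and takes $O(nd)$ real arithmetic operations per evaluation or transition. The main step is a proof that the adjacency graph of the strata has diameter at most four. For fixed $d$ and large $n$ the diameter is at least two. The intermediate configurations may have size $n^{O(n)}$, and we claim no bound on path length.

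**Index Terms:** multi-agent systems, coordinated motion planning, configuration space, hierarchical clustering, sequential composition.

## I. Introduction

A cluster hierarchy specifies which robots belong together at each resolution and leaves their individual positions free. Arslan, Guralnik and Koditschek [1] turned this kind of specification into a navigation method. Each binary tree determines a *stratum*, the set of configurations that 2-means clustering can split according to that tree. A vector field moves the robots inside one stratum until they reach a *portal*, where two strata overlap, and a discrete rule then replaces the tree.

The main theorem of [1] says that this scheme brings almost every configuration of $n$ balls to the goal without collisions. Its vector fields and portals cost $O(n^2)$ operations. Its discrete rule makes one nearest neighbor interchange (NNI) at a time and can take $(n-1)(n-2)/2$ steps. Better routing along these edges has limited scope, because the NNI graph has diameter $\Theta(n\log n)$ [4], [5].

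We show that, already in the plane, any two strata are joined by a chain of at most four portals, whatever the number of robots. The reason is that a 2-means split ignores any coordinate in which its two centroids agree. Place the robots in pairs that are mirror images across the vertical axis. Every union of pairs then has its centroid on that axis, so the vertical coordinates can encode an arbitrary tree on the pairs. Meanwhile, much larger horizontal coordinates can encode a second tree. One portal makes any tree paired, two more lead to any other paired tree, and a fourth leads to the goal tree.

We combine these portals with a new hierarchy preserving field. The result, Theorem 1, concerns centrally controlled first order robots in unbounded, obstacle-free $\mathbb R^d$ with $d\ge2$. Table I compares it with [1]. Costs count arithmetic operations, comparisons and square roots on real numbers.

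**Table I. Constituent problems**

| Problem | Quantity | In [1] ($d$ fixed) | Here | Theorem |
|---|---|---|---|---|
| 1 | Initial states that converge | almost all | all | 2 |
| 1 | Cost of the vector field | $O(n^2)$ | $O(nd)$ | 2 |
| 2 | Changes of hierarchy | $\le(n-1)(n-2)/2$ | $\le4$ | 3 |
| 3 | Cost of a portal | $O(n^2)$ | $O(nd)$ | 4 |

Section II discusses earlier work and Section III fixes the definitions. Section IV poses the three constituent problems and derives the main theorem from their solutions, which occupy Section V. Section VI gives an example and Section VII lists what remains open. The longer proofs are in the appendices.

## II. Related Literature

### A. Multirobot Motion Planning

Navigation functions [7] give feedback laws that converge from almost every state. They extend to several disks in a compact workspace under restrictions on the goal [8]. For point robots, explicit planners that cover all starts and goals with the least possible number of continuous rules are known [9], [10]. These works do not control a cluster hierarchy.

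The closest results are [1] and its precursor for point particles [2]. We adopt their model, their strata and their division into three problems. Like them, we use sequential composition [11]. The idea of separating clusters until they can rotate freely, and then aligning the separating hyperplanes, is also from [1], which credits the underlying topology to Baryshnikov and Guralnik.

### B. Rearrangement of Hierarchies

The NNI rule of [1] is analyzed in [3], where its worst case $(n-1)(n-2)/2$ is shown to be attained. The order $n\log n$ of the NNI diameter comes from [4], [5]. In the related setting of edge-labelled triangulations of a convex polygon, $O(\log^2n)$ rounds of simultaneous flips suffice and $\Omega(\log n)$ can be necessary [6]. We know of no earlier bound for the 2-means adjacency graph below the $O(n\log n)$ that it inherits from the NNI graph.

Our combinatorial ingredients are classical. They are the pairing of the leaves of a tree along its odd subtrees, the alternating cycles of two matchings, and the factorization of a cycle into two rounds of adjacent transpositions. The contribution is their realization by a bounded number of portals.

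## III. Hierarchical Abstraction

### A. Configuration Space

Fix $n,d\ge2$, labels $J=\{1,\dots,n\}$ and radii $r_i\ge0$. An *array* assigns a point of $\mathbb R^d$ to each label in $J$, or in a subset of $J$. The configuration space is
$$\mathrm{Conf}=\{x\in(\mathbb R^d)^J:\ |x_i-x_j|>r_i+r_j\text{ for }i\ne j\}.$$
All norms are Euclidean. We write $c(x|A)$ for the centroid of the points $x_i$, $i\in A$.

### B. Cluster Hierarchies

Let $\mathcal{BT}_J$ be the set of rooted binary trees with leaves labelled bijectively by $J$. We use the same letter for a subtree and for its set of leaves, called its *cluster*. The tree with root subtrees $A,B$ is written $(A,B)$, and
$$\mathrm{comb}(X_1,\dots,X_k)=(\cdots((X_1,X_2),X_3)\cdots,X_k).$$
Each interior cluster $I$, with children $I_1,I_2$, contributes the *split* $I_1|I_2$. A *cherry* is a pair of sibling leaves. A tree is *even* or *odd* according to its number of leaves.

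### C. Configuration Hierarchies

For a split $A|B$ put
$$s(x)=c(x|A)-c(x|B),\qquad m(x)=\tfrac12\big(c(x|A)+c(x|B)\big),$$
$$q_i(x)=\pm\,(x_i-m(x))\cdot s(x),\tag{1}$$
with sign $+$ for $i\in A$ and $-$ for $i\in B$. The array $x$ *holds* the split if $s(x)\ne0$ and every $q_i(x)\ge0$. It holds the split *strictly* if every $q_i(x)>0$. On a line, the latter means that the midpoint $m(x)$ strictly separates $A$ from $B$.

An array (strictly) *supports* a tree if it (strictly) holds all of its splits. The stratum of $\tau$ is
$$\mathfrak S(\tau)=\{x\in\mathrm{Conf}:\ x\text{ supports }\tau\}.$$
This is the definition in [1, Eqs. (6), (7)]. The strata cover $\mathrm{Conf}$ [1, Theorem 3].

### D. Graphs on Trees

The *adjacency graph* $\mathcal A_J$ joins two trees when their strata meet. The set $\mathrm{Portal}(\sigma,\gamma)$ is the intersection of the interiors of $\mathfrak S(\sigma)$ and $\mathfrak S(\gamma)$. It contains every configuration that strictly supports both trees.

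## IV. Hierarchical Navigation Framework

### A. Generic Components

The robots obey $\dot x=f(x)$. We need the following stronger forms of the three problems in [1].

**Problem 1.** Given $y\in\mathfrak S(\tau)$, construct a policy $f_{\tau,y}$ that keeps $\mathfrak S(\tau)$ invariant. It must bring every point of the stratum, in finite time, into a closed invariant set $\mathcal D_1(\tau,y)\subset\mathfrak S(\tau)$ on which $f_{\tau,y}(x)=y-x$.

**Problem 2.** Given $\tau$, construct a map $g_\tau$ on $\mathcal{BT}_J$ whose iterates take every tree to $\tau$ in at most four steps.

**Problem 3.** For $\sigma\neq\tau$ and $\gamma=g_\tau(\sigma)$, construct a configuration $\mathrm{Port}(\sigma,\gamma)$ whose closed unit ball in $(\mathbb R^d)^J$ lies in $\mathrm{Portal}(\sigma,\gamma)$.

### B. Specification and Correctness of the Algorithm

**Table II. The navigation algorithm**

> The input is a start $x\in\mathfrak S(\sigma)$ and a goal $y\in\mathfrak S(\tau)$, together with $\sigma$ and $\tau$. The variable $\sigma$ holds the active hierarchy.
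>
> 1. If $\sigma=\tau$ or $x\in\mathcal D_1(\tau,y)$, set $\sigma\leftarrow\tau$ and apply $f_{\tau,y}$ from then on.
> 2. Otherwise:
>    - (a) Compute $\gamma=g_\tau(\sigma)$ and $z=\mathrm{Port}(\sigma,\gamma)$.
>    - (b) Apply $f_{\sigma,z}$ until $x\in\mathcal D_1(\tau,y)$ or $|x-z|\le1$.
>    - (c) If $x\notin\mathcal D_1(\tau,y)$, set $\sigma\leftarrow\gamma$. In either case return to step 1.

**Theorem 1.** *Let $n,d\ge2$, let the radii be arbitrary, and let $\sigma,\tau\in\mathcal{BT}_J$. For every start in $\mathfrak S(\sigma)$ and every goal $y\in\mathfrak S(\tau)$, the execution of Table II exists for all $t\ge0$ and has the following properties.*

1. *The state always lies in the stratum of the active hierarchy. In particular, there are no collisions.*
2. *The active hierarchy changes at most four times.*
3. *After a finite time the active hierarchy is $\tau$ and $\dot x=y-x$. Hence $x(t)\to y$.*
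4. *The initialization, each transition, and each evaluation of the field and guards take $O(nd)$ real operations.*

*Proof.* Theorems 2, 3 and 4 below solve Problems 1, 2 and 3 within the stated cost. During step 2(b) the state stays in $\mathfrak S(\sigma)$ and, if not interrupted, converges to $z$. Both guards are closed, so there is a finite first time at which one is met. At that time the state also belongs to the next stratum, which is $\mathfrak S(\tau)$ or $\mathfrak S(\gamma)$.

Each pass through step 2 thus replaces $\sigma$ by $g_\tau(\sigma)$ or by $\tau$. After at most four passes the algorithm stays in step 1, where Theorem 2 gives the remaining claims. ∎

## V. Hierarchical Navigation of Euclidean Spheres

### A. Hierarchical Strata

Fix a tree $\tau$ and order the children of each interior cluster $I$. Let $s_I$ be the vector $s$ of the split $I_1|I_2$, and put $\rho_I=|s_I|$ and $u_I=s_I/\rho_I$. The linear map $x\mapsto(c(x|J),(s_I)_I)$ is inverted from the root downwards by
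$$c(x|I_1)=c(x|I)+\frac{|I_2|}{|I|}s_I,\qquad c(x|I_2)=c(x|I)-\frac{|I_1|}{|I|}s_I.\tag{2}$$
Define radius bounds and gaps by
$$R_{\{i\}}=r_i,\qquad R_I=\rho_I+R_{I_1}+R_{I_2},\qquad G_I=\rho_I-2(R_{I_1}+R_{I_2}).\tag{3}$$
By induction, $|x_i-c(x|I)|+r_i\le R_I$ for $i\in I$. Also, $\rho_I$ is an affine function of the gaps $G_K$, $K\subseteq I$, with nonnegative coefficients. So the centroid $c=c(x|J)$, the directions $u_I$ and the gaps $G_I$ are coordinates wherever all $s_I\ne0$.

Call $I$ *valid* if $x$ holds $I_1|I_2$ and $|x_i-x_j|>r_i+r_j$ for all $i\in I_1$, $j\in I_2$. Validity of $I$ depends only on the vectors $s_K$ with $K\subseteq I$. An array lies in $\mathfrak S(\tau)$ exactly when all interior clusters are valid.

**Lemma 1.** *(a) If $G_I>0$, then $I$ is valid. (b) A valid cluster $I$ remains valid if $\rho_I$ increases while $u_I$ and all $s_K$, $K\subsetneq I$, stay fixed.*

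*Proof.* (a) We have $\rho_I>0$. For $i\in I_1$,
$$(x_i-m)\cdot u_I\ge\rho_I/2-(R_{I_1}-r_i)>r_i.$$
Likewise $(m-x_j)\cdot u_I>r_j$ for $j\in I_2$. Thus the bisector separates the balls of the two children.

(b) Relative to $m$, the children translate along $u_I$ and $-u_I$, so the split stays held. For $i\in I_1$ and $j\in I_2$ we have $(x_i-x_j)\cdot u_I\ge0$, so $|x_i-x_j|$ does not decrease. ∎

### B. Hierarchy Preserving Navigation

Fix $y\in\mathfrak S(\tau)$. Put $u_I^*=u_I(y)$ and choose unit vectors $e_I\perp u_I^*$. Define
$$\nu_{\{i\}}=0,\qquad \omega_I=1+8(\nu_{I_1}+\nu_{I_2}),\qquad \nu_I=\omega_I+\nu_{I_1}+\nu_{I_2}.$$
Let $w$ be the array with centroid $0$ and $s_I(w)=\omega_Iu_I^*$. Let $r_+$ be the least positive radius, or $1$ if there is none. Set
$$\Delta=2R_J(y),\qquad \varepsilon=\frac{\min_I\rho_I(y)}{16\Delta}\le\frac1{32},\qquad \delta=\frac{r_+}{\omega_J}.$$
Let $W$ be the closed ball of radius $\varepsilon$ about $w$, and define two cones:
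$$C_1=\{y+\mu(y+\delta v):\mu\ge0,\ v\in W\},\qquad C_2=\{2y+tv:t\ge0,\ v\in W\}.$$

The policy accepts an optional radius $\kappa\ge0$ such that the closed ball $\bar B(y,\kappa)$ lies in $\mathfrak S(\tau)$. The choice $\kappa=0$ is always allowed.

**Table III. The hierarchy preserving policy $f_{\tau,y}$**

| Mode $k$ | Domain $\mathcal D_k$ | Dynamics |
|---|---|---|
| 1 | $C_1\cup\bar B(y,\kappa)$ | $\dot x=y-x$ |
| 2 | $C_2$ | $\dot x=2y+\delta w-x$ |
| 3 | all $G_I\ge1$ | alignment, (4) |
| 4 | $\mathfrak S(\tau)$ | spreading, (5) |

The policy uses the mode of least index whose domain contains the state. It follows that mode until the state enters a domain of smaller index.

With $\hat y=2y+(1+2\Delta)w$, alignment is given by
$$\dot c=c(\hat y|J)-c,\qquad \dot G_I=G_I(\hat y)-G_I,\qquad \dot u_I=\frac{u_I^*-(u_I\cdot u_I^*)u_I}{|u_I+u_I^*|}.\tag{4}$$
At $u_I=-u_I^*$ we set $\dot u_I=e_I$. Explicitly, $u_I$ follows the shortest arc to $u_I^*$, taking the arc through $e_I$ in the antipodal case. The remaining angle obeys $\dot\theta=-\sin(\theta/2)$.

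Spreading keeps $c$ and all $u_I$ fixed, and sets
$$\dot G_J=1,\qquad \dot G_K=\min\{\dot G_I,\ \max(G_I,0)\}\quad\text{for each interior child }K\text{ of }I.\tag{5}$$

**Theorem 2.** *For every $\tau$ and every $y\in\mathfrak S(\tau)$, Table III solves Problem 1 with at most three changes of mode. Its setup and each evaluation take $O(nd)$ operations. If a radius $\kappa>0$ is supplied, then $y$ is also Lyapunov stable.*

*Proof.* See Appendix I. ∎

A positive $\kappa$ exists exactly when $y$ is interior to the stratum. For goals on the boundary we prove convergence but make no claim of Lyapunov stability.

### C. Navigation in the Space of Binary Trees

**Definition 1.** An even tree is *paired* if every leaf lies in a cherry. An odd tree is *paired* if it has the form $(T,a)$ with $T$ an even paired tree and $a$ a leaf. The cherries of a paired tree $\sigma$ form its matching $M(\sigma)$.

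We define a paired tree $P(\sigma)$ for each tree $\sigma$ with at least two leaves. By repeatedly descending to the odd child, every odd tree can be written uniquely as $\mathrm{comb}(a,U_1,\dots,U_k)$, with $a$ a leaf, $k\ge0$, and all $U_j$ even. Write
$$A=\mathrm{comb}(a,U_1,\dots,U_k),\qquad B=\mathrm{comb}(b,V_1,\dots,V_l)$$
for odd trees in this form. For $k\ge2$ put $U^*=(U_1,\mathrm{comb}(U_2,\dots,U_k))$, and for $k=1$ put $U^*=U_1$. Define $V^*$ likewise. Up to exchanging $A$ and $B$, exactly one of the following cases applies:
$$\sigma^*=\begin{cases}
(U,V)&\text{if }\sigma=(U,V)\text{ with }U,V\text{ even},\\
(a,U^*)&\text{if }\sigma=A,\\
(a,b)&\text{if }\sigma=(A,B),\ k=l=0,\\
((a,b),U^*)&\text{if }\sigma=(A,B),\ k\ge1,\ l=0,\\
(((a,b),U^*),V^*)&\text{if }\sigma=(A,B),\ k\ge l\ge1.
\end{cases}\tag{6}$$
Ties are broken by least label. Call the even subtrees $U,V$, or $U_j,V_j$, the *blocks* of $\sigma$. The tree $P(\sigma)$ is obtained from $\sigma^*$ by replacing each block with its image under $P$. By induction it is paired. A recursive call handles each of its blocks once, so $P(\sigma)$ takes $O(n)$ operations.

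**Definition 2.** An involution $\alpha$ of $\{1,\dots,k\}$ is *local* if $|\alpha(j)-j|\le1$ for all $j$. Let $M$ be a matching on $J$ that misses at most one label. A *bridge* for $M$ is a tree
$$\gamma=\mathrm{comb}(X,p_1,\dots,p_\ell),\qquad X=\big(\mathrm{comb}(a_1,\dots,a_k),\ \mathrm{comb}(b_1,\dots,b_k)\big),\tag{7}$$
where $\ell$ is zero or odd and $X$ is omitted if $k=0$, such that $M$ consists of

- the pairs $a_jb_{\alpha(j)}$, for some local involution $\alpha$, and
- either the pairs $p_1p_2,p_3p_4,\dots$ or the pairs $p_2p_3,p_4p_5,\dots$.

**Proposition 1.** *Any two matchings $M,M'$ on $J$, each missing at most one label, have a common bridge. It can be found in $O(n)$ operations.*

*Proof.* The two matchings form disjoint alternating cycles, where a shared pair counts as a cycle of length two. If $n$ is odd, there is also one alternating path $p_1,\dots,p_\ell$ from the label missed by $M$ to the label missed by $M'$. This path is a single vertex, or it begins with an edge of $M'$ and ends with an edge of $M$. So $\ell$ is odd, and both matchings have the required form on the path.

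To label a cycle of length $2k$, consider the local involutions
$$\alpha=(1\,2)(3\,4)\cdots,\qquad \alpha'=(2\,3)(4\,5)\cdots$$
of $\{1,\dots,k\}$. The edges $a_jb_{\alpha(j)}$ and $a_jb_{\alpha'(j)}$ form two perfect matchings. Their union contains $a_1b_1$, and it contains $a_jb_{j+1}$ and $a_{j+1}b_j$ for every $j<k$. It is therefore connected, so it is one alternating cycle of length $2k$. Identify the given cycle with this model, sending $M$ to the first matching and $M'$ to the second.

Finally, concatenate the index intervals of all the cycles. The resulting involutions are still local, so (7) is a bridge for both matchings. ∎

**Table IV. The transition rule (use the first applicable row)**

| Level | Condition on $\sigma$ | $g_\tau(\sigma)$ |
|---|---|---|
| 0 | $\sigma=\tau$ | $\tau$ |
| 1 | $\sigma=P(\tau)$ | $\tau$ |
| 2 | $\sigma$ is a bridge for $M(P(\tau))$ | $P(\tau)$ |
| 3 | $\sigma$ is paired | a common bridge for $M(\sigma)$ and $M(P(\tau))$ |
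| 4 | otherwise | $P(\sigma)$ |

Call an unordered pair of trees $\{\sigma,P(\sigma)\}$ a *pairing step*. A *bridge step* consists of a paired tree and a bridge for its matching.

**Theorem 3.** *The rule $g_\tau$ takes $O(n)$ operations and reaches $\tau$ from every tree in at most four steps. Each step is a pairing step or a bridge step.*

*Proof.* The output of each row of positive level satisfies the condition of the preceding row. So the level is a strictly decreasing discrete Lyapunov function. The types of the steps can be read from the table.

For the cost, it remains to test the conditions. Equality of trees is tested in linear time by ordering children by least label, and being paired is tested by one traversal.

A tree has only $O(1)$ presentations of the form (7). If it is a comb of single leaves, then $k\le1$. Otherwise $X$ must be its highest cluster with two interior children. The only other choices are the order of the children of $X$ and the order of the two lowest leaves of each comb. Each presentation is checked against the matching in linear time. ∎

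### D. Portal Transformations

We build portals from integer arrays in the plane of the first two coordinate axes, called *horizontal* and *vertical*. Let $z$ be an integer array and $e$ any array, carried with bounds $|z_i|\le D$ and $|e_i|\le E$, where $D,E\ge1$. Define
$$z\triangleright e=2n^4DE\,z+e.$$
This array has the bound $3n^4D^2E$. When $e$ is an integer array we use integer bounds, so the result is again an integer array. For real-valued $h$ and $v$, the notation $h\triangleright v$ places $h$ horizontally and $v$ vertically.

**Lemma 2.** *Let $A|B$ be a split.*

*(a) If $z$ holds it strictly, so does $z\triangleright e$.*

*(b) If $z$ is constant on $A\cup B$, then $q_i(z\triangleright e)=q_i(e)$.*

*(c) If $c(h|A)=c(h|B)$, then $q_i(h\triangleright v)=q_i(v)$.*

*Proof.* (a) Each $q_i(z)$ is a positive integer multiple of $1/(2|A|^2|B|^2)$, so it is at least $8/n^4$. After division by $2n^4DE$, the array $z\triangleright e$ differs from $z$ by at most $\eta=1/(2n^4D)$ at each label. Each factor in (1) has norm at most $2D$ and changes by at most $2\eta$. So $q_i$ changes by at most $8D\eta+4\eta^2\le12D\eta=6/n^4$.

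(b) The quantity (1) is invariant under translation.

(c) The inner product in (1) is a sum over coordinates, and the horizontal coordinate of $s$ vanishes. ∎

**Lemma 3.** *Let $h$ be real-valued with $|h_i|\le H$ on $A$, where $H>0$. Let $a,b\notin A$ and $|h_a|\ge8H$. If $A\ne\emptyset$, then $h$ strictly holds $A|\{a\}$. If $h_b=-h_a$, then $h$ strictly holds $A\cup\{a\}|\{b\}$.*

*Proof.* Normalize so that $H=1$ and $h_a=t\ge8$. The case $A=\emptyset$ is trivial. Otherwise, the midpoint of the first split lies in $[(t-1)/2,(t+1)/2]\subset(1,t)$. The centroid of $A\cup\{a\}$ lies in $[-1,(t+1)/2]$. So the midpoint of the second split lies in $[-(t+1)/2,(1-t)/4]\subset(-t,-1)$. ∎

**Lemma 4.** *Every tree on at most $n$ labels is strictly supported by an integer array on a line. Such an array, with bound $n^{O(n)}$, can be computed in $O(n)$ operations.*

*Proof.* Put a single leaf at $0$. For a tree $(A,B)$, let $z$ be $1$ on $A$ and $-1$ on $B$. Let $e$ consist of the arrays for $A$ and $B$, placed on the same line as $z$. By Lemma 2(a) and (b), $z\triangleright e$ strictly supports the tree.

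Each level multiplies the bound by at most $3n^4$. The operation only translates the two smaller arrays. We therefore record the translations and bounds during the recursion, and sum the translations in one final pass from the root. ∎

**Theorem 4.** *Let $\{\sigma,\gamma\}$ be a pairing step or a bridge step, and let $d\ge2$. In $O(nd)$ operations one can compute a configuration $\mathrm{Port}(\sigma,\gamma)$ whose closed unit ball lies in $\mathrm{Portal}(\sigma,\gamma)$. Its coordinates are bounded by $n^{O(n)}(1+\max_i r_i)$.*

*Proof.* See Appendices II-A to II-C. ∎

**Theorem 5.** *For all $n,d\ge2$ and all radii, $\mathcal A_J$ has diameter at most four. If $n\ge41\cdot2^{16\cdot9^d+1}$, its diameter is at least two.*

*Proof.* The upper bound follows from Theorems 3 and 4. The lower bound is proved in Appendix II-D. ∎

The lower bound needs some condition on $n$. When $n\le d+1$, a large regular simplex supports every tree.

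## VI. A Worked Example

Consider the paired trees
$$\sigma=(((1,2),(3,4)),(5,6)),\qquad \tau=(((2,3),(4,5)),(6,1)).$$
Their matchings form one cycle of length six. Proposition 1 gives the common bridge
$$\gamma=(((1,5),3),((6,2),4)).$$
The following arrays use the mirror construction of Appendix II-B with smaller constants.

| Strictly supports | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ |
|---|---|---|---|---|---|---|
| $\sigma$ and $\gamma$ | $(10,0)$ | $(-10,0)$ | $(40,1)$ | $(-40,1)$ | $(20,3)$ | $(-20,3)$ |
| $\gamma$ and $\tau$ | $(20,3)$ | $(-10,0)$ | $(10,0)$ | $(-30,1)$ | $(30,1)$ | $(-20,3)$ |

In each row, the three cherries of the paired tree have centroids $(0,0)$, $(0,1)$ and $(0,3)$. Its upper splits therefore depend only on height. The splits of $\gamma$ are decided by the much larger horizontal differences. For unit disks, both rows are portal configurations.

## VII. Conclusion

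For balls in obstacle-free $\mathbb R^d$, $d\ge2$, navigation through the 2-means strata needs at most four changes of hierarchy. It can be carried out from every initial configuration at linear cost per control evaluation.

Several questions remain. For fixed $d$ and large $n$, the diameter of $\mathcal A_J$ is two, three or four, and we have not determined which. Our portals are large and elongated, and our costs count real operations, not bit operations. It would be useful to know how many transitions are needed when the workspace or the path length is bounded. The policy is discontinuous, and we have not analyzed measurement noise. Finally, the strata of [1] admit every split that is a fixed point of the 2-means iteration. Our portals use this freedom, and the proof does not apply if only globally optimal splits are admitted.

## Appendix I. Properties of the Hierarchy Preserving Field

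### A. The Two Cones

**Lemma 5.** *Let $v\in W$, $\lambda\ge1$ and $t\ge0$. If $\lambda\ge2$ or $t\omega_J\le(\lambda-1)r_+$, then $x=\lambda y+tv$ lies in $\mathfrak S(\tau)$.*

*Proof.* Fix an interior cluster $I$, and let $i\in I_1$, $j\in I_2$. Write $u=u_I^*$, $\rho=\rho_I(y)$ and $\omega=\omega_I$, so that $1\le\omega\le\omega_J$. By (2), the points of $w$ in any cluster $K$ lie within $\nu_K$ of their centroid. Since $\nu_{I_1}+\nu_{I_2}\le\omega/8$ and $2\varepsilon\le1/16$, we have
$$s(v)=\omega u+\xi_1,\qquad v_i-m(v)=\tfrac\omega2u+\xi_2,\qquad v_i-v_j=\omega u+\xi_3,$$
with $|\xi_1|\le2\varepsilon$ and $|\xi_2|,|\xi_3|\le\omega/4$. In particular $s(x)\cdot u>0$, so $s(x)\ne0$.

*The split is held.* Expand
$$q_i(x)=\lambda^2q_i(y)+\lambda t\big[(y_i-m(y))\cdot s(v)+(v_i-m(v))\cdot s(y)\big]+t^2q_i(v).$$
Here $q_i(y)\ge0$. Since $(y_i-m(y))\cdot u\ge0$ and $|y_i-m(y)|\le\Delta$, the bracket is at least
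$$-2\varepsilon\Delta+\rho\omega/4\ge\rho/8.$$
Also $q_i(v)\ge\omega^2/4-3\omega/64>0$. Hence $q_i(x)\ge0$. The same argument applies to $I_2$ with $-u$ in place of $u$.

*There are no collisions.* Put $Y=\lambda|y_i-y_j|$. Since $(y_i-y_j)\cdot u\ge0$,
$$|x_i-x_j|\ge\sqrt{Y^2+t^2\omega^2}-\frac{t\omega}2\ge\max\Big\{\frac{\sqrt3}2Y,\ Y-\frac{t\omega}2\Big\}.$$
The first term of the maximum comes from the Cauchy–Schwarz inequality. It exceeds $r_i+r_j$ if $\lambda\ge2$ or $r_i+r_j=0$. In the remaining case, $t\omega\le(\lambda-1)r_+\le(\lambda-1)(r_i+r_j)$, so the second term exceeds $r_i+r_j$.

Thus every interior cluster is valid. ∎

Taking $(\lambda,t)=(1+\mu,\mu\delta)$ gives $C_1\subset\mathfrak S(\tau)$. Taking $\lambda=2$ gives $C_2\subset\mathfrak S(\tau)$.

The linear function $x\mapsto s_J(x)\cdot u_J^*$ is positive on both $W$ and $y+\delta W$, so neither ball contains the origin. The cone over a closed ball with center $o$ and radius $b<|o|$ is
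$$\{\xi:\ \xi\cdot o\ge\sqrt{|o|^2-b^2}\,|\xi|\}.$$
Hence $C_1$ and $C_2$ are closed and convex, and membership takes $O(nd)$ operations.

### B. Proof of Theorem 2

The domains $\mathcal D_1,\mathcal D_2,\mathcal D_3$ are closed. They lie in $\mathfrak S(\tau)$ by Lemmas 5 and 1(a). We show that each mode keeps its domain invariant, and that mode $k>1$ reaches $\mathcal D_{k-1}$ in finite time.

*Mode 4.* The system (5) is globally Lipschitz in the gaps, and $0\le\dot G_I\le1$. So its solution exists for all time, and every $G_I$ and $\rho_I$ is nondecreasing.

Fix $I$. While $G_I\le0$, all gaps strictly below $I$ are constant, and hence so are the vectors $s_K$ with $K\subsetneq I$. During this period $I$ stays valid by Lemma 1(b). Once $G_I>0$, it is valid by Lemma 1(a). Thus $\mathfrak S(\tau)$ is invariant. By induction from the root, each $\dot G_I$ eventually equals $1$, so the state reaches $\mathcal D_3$.

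*Mode 3.* We have $u_I(\hat y)=u_I^*$ and $\rho_I(\hat y)=2\rho_I(y)+(1+2\Delta)\omega_I$. By (3), $R_I(\hat y)\le2R_I(y)+(1+2\Delta)\nu_I$. Therefore
$$G_I(\hat y)\ge(1+2\Delta)(\omega_I-2\nu_{I_1}-2\nu_{I_2})-4R_J(y)\ge1.$$
It follows that (4) keeps all gaps at least $1$, and the state converges to $\hat y$. This point is the center of the ball $2y+(1+2\Delta)W\subset C_2$, so the state reaches $\mathcal D_2$.

*Mode 2.* The convex set $C_2$ contains the target $2y+\delta w$, so it is invariant. The target is the center of the ball $2y+\delta W\subset C_1$, so the state reaches $\mathcal D_1$.

*Mode 1.* The set $\mathcal D_1$ is star-shaped about $y$, so it is invariant and the state converges to $y$. If $\kappa>0$, the dynamics near $y$ are $\dot x=y-x$, which gives Lyapunov stability.

First entry times exist because the guards are closed. Each change of mode lowers its index, so there are at most three changes.

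For the cost, the centroids, the vectors $s_I$ and the quantities (3) take one pass through the tree. So do (4) and (5). Velocities in the coordinates $(c,u_I,G_I)$ are converted to $\dot x$ by differentiating (3), $s_I=\rho_Iu_I$ and (2). The setup also takes a bounded number of passes. Each pass uses $O(d)$ operations per cluster. ∎

## Appendix II. Proofs

### A. Realization of Pairing Steps

**Proposition 2.** *For every tree $\sigma$ with between $2$ and $n$ leaves, some planar integer array strictly supports both $\sigma$ and $P(\sigma)$. It has bound $n^{O(n)}$ and can be computed in $O(n)$ operations.*

*Proof.* We first construct an integer array $z$ that is constant on each block and strictly holds every split of $\sigma$ and of $\sigma^*$ that is not inside a block.

In the first case of (6), take $z=(1,0)$ on $U$ and $z=(-1,0)$ on $V$.

In the other cases, define $h$ and $v$ on $A=\mathrm{comb}(a,U_1,\dots,U_k)$ as follows. If $k=0$, put $h_a=2n$ and $v_a=0$. If $k\ge1$, use these values:

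| | $a$ | $U_1$ | $U_j$, $j\ge2$ |
|---|---|---|---|
| $h$ | $1$ | $2n+(2n-1)/\lvert U_1\rvert$ | $2n$ |
| $v$ | $0$ | $0$ | $8^j$ |

On $B$, if present, use the same rule with $h$ negated. Let $h'$ be $h$ multiplied by $|U_1||V_1|$, omitting absent factors, and put $z=h'\triangleright v$. By Lemma 2, it suffices to show for each split that either $h$ holds it strictly, or its two $h$-centroids agree and $v$ holds it strictly.

*Splits of $\sigma$.* The split $\{a\}|U_1$ is held strictly by $h$. The $h$-centroid of $\{a\}\cup U_1$ is $2n$. So for $j\ge2$, both sides of
$$\{a\}\cup U_1\cup\dots\cup U_{j-1}\ \big|\ U_j$$
have $h$-centroid $2n$, and $v$ holds this split strictly by Lemma 3. The same reasoning applies within $B$. For $A|B$ the $h$-centroids are $\pm2n$, and $h$ is positive on $A$ and negative on $B$.

*Splits of $U^*$ and $V^*$.* For $k\ge2$, the function $h$ takes two different constant values on the sides of $U_1|U_2\cup\dots\cup U_k$, so it holds this split strictly. On $\mathrm{comb}(U_2,\dots,U_k)$ the function $h$ is constant, and Lemma 3 applies to $v$. The tree $V^*$ is treated in the same way.

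*The remaining splits of $\sigma^*$.* The split $\{a\}|\{b\}$ is held strictly because $h_a\ne h_b$. Now let $k\ge1$, so that $n\ge3$, and write $U=\bigcup U_j$ and $V=\bigcup V_j$. Since $|U_1|\ge2$, the values of $h$ on $U$ lie in $[2n,3n)$, and their centroid lies in $(2n,3n)$.

In the split $\{a\}|U$ or $\{a,b\}|U$, the left side has values at most $1$ and centroid in $[\frac12-n,1]$. So the midpoint lies in
$$\Big(\frac n2+\frac14,\ \frac{3n+1}2\Big)\subset(1,2n),$$
and it separates the two sides.

If also $l\ge1$, consider $\{a,b\}\cup U\,|\,V$. The left side has values at least $-1$ and centroid
$$2n-\frac{2n+1}{|U|+2}\in(0,\,2n-2).$$
The right side has values at most $-2n$ and centroid in $(-3n,-2n)$. So the midpoint lies in $(-3n/2,-1)$, and it separates the two sides. This completes the construction of $z$.

By induction, each block has an array that strictly supports both the block and its image under $P$. Let $e$ consist of these arrays, with the value $0$ at $a$ and $b$ if they are present. By Lemma 2(a) and (b), $z\triangleright e$ strictly supports $\sigma$ and $P(\sigma)$.

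A call with $N$ blocks computes $O(N+1)$ numbers and multiplies the bound by at most $n^{O(1)}64^N$. It only translates the arrays of its blocks, so the translations can be summed at the end, as in Lemma 4. Over the whole recursion the blocks are distinct clusters of $\sigma$, so there are $O(n)$ of them. This gives the stated cost and bound. ∎

### B. Realization of Bridge Steps

**Proposition 3.** *If $\sigma\in\mathcal{BT}_J$ is paired and $\gamma$ is a bridge for $M=M(\sigma)$, then some planar integer array strictly supports both. It has bound $n^{O(n)}$ and can be computed in $O(n)$ operations.*

*Proof.* Write $\gamma$ as in (7). When $n$ is odd, let $p_*$ be the unmatched label. Either $p_*=p_\ell$, or $p_*=p_1$ and $\ell\ge3$. We call the latter the *exceptional case*.

*Horizontal coordinates.* Put
$$\zeta_j=(-1)^j8^{\max(j,\alpha(j))},\qquad h(a_j)=8^{k+1}+\zeta_j,\qquad h(b_{\alpha(j)})=-h(a_j).$$
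For each pair $p_jp_{j+1}\in M$, put $h(p_j)=-h(p_{j+1})=8^{k+2+j}$. If $p_*$ exists, put $h(p_*)=0$ in the exceptional case and $h(p_*)=8^{k+2+\ell}$ otherwise. Every pair of $M$ receives two opposite nonzero values.

For each $j\ge2$, one of the following holds:

- $\alpha(j)\ge j$. Then $|\zeta_j|\ge8^j$, and all earlier terms have modulus at most $8^{j-1}$.
- $\alpha(j)=j-1$. Then $\zeta_j=-\zeta_{j-1}$ has modulus $8^j$, and all terms before these two have modulus at most $8^{j-2}$.

The sequence $(\zeta_{\alpha(j)})_j$ has the same moduli and the same opposite pairs, and $h(b_j)=-8^{k+1}-\zeta_{\alpha(j)}$. Since (1) is invariant under translation and reflection, Lemma 3 shows that $h$ strictly supports both combs of $X$.

The two combs have opposite centroids and lie on opposite sides of $0$. So $h$ strictly holds the root split of $X$.

On $X$ we have $|h|\le8^{k+2}$. Lemma 3 therefore shows that $h$ strictly holds each split that attaches some $p_j$, apart from $X|\{p_1\}$ in the exceptional case.

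*Vertical coordinates.* Let $T=\sigma$ if $n$ is even, and write $\sigma=(T,p_*)$ if $n$ is odd. By Lemma 4, choose integers $v_i$ with a bound $H$ that strictly support $T$. If $p_*$ exists, put $v(p_*)=8H$.

*The array $h\triangleright v$.* By Lemma 2(a), it strictly holds the cherries of $\sigma$ and all splits of $\gamma$, with the one possible exception above.

In any other split of $T$, both sides are unions of pairs of $M$, so both have $h$-centroid $0$. By Lemma 2(c), these splits are held strictly.

If $p_*=p_\ell$, then $T|\{p_*\}$ is the root split of $\gamma$ and has already been treated. In the exceptional case, the splits $T|\{p_1\}$ and, if $k\ge1$, $X|\{p_1\}$ remain. In both, each side has $h$-centroid $0$, and $v$ holds the split strictly by Lemma 3. So Lemma 2(c) applies again.

Finally, $|h|\le8^{n+2}$. The cost and the bound follow from Lemma 4. ∎

### C. Proof of Theorem 4

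Let $z$ be the array from Proposition 2 or 3, with bound $D$, viewed in $\mathbb R^d$. Put $E=1+\max_ir_i$ and
$$\mathrm{Port}(\sigma,\gamma)=2n^4DE\,z.$$
Every point of its closed unit ball has the form $z\triangleright e$ with $|e_i|\le1\le E$. By Lemma 2(a), it strictly supports both trees.

Any two labels are strictly separated by some split, so the integer points $z_i$ are distinct. Hence all distances in $z\triangleright e$ are at least $2n^4DE-2>2\max_ir_i$. The ball therefore consists of configurations that strictly support both trees, and so it lies in the portal. ∎

### D. Proof of the Lower Bound in Theorem 5

Let $N=2^{16\cdot9^d+1}$. Let $H$ be any tree on the labels $N+1,\dots,n$, so that $|H|\ge40N$. Suppose that some $x$ supports both
$$\sigma=\mathrm{comb}(H,1,2,\dots,N)\quad\text{and}\quad\tau=\mathrm{comb}(H,N,N-1,\dots,1).$$

Put $\delta_k=|x_{k+1}-x_k|$ for $1\le k<N$. Start with this interval of indices. Pick an index that maximizes $\delta_k$, retain the longer subinterval to its left or right, and repeat. This gives at least $16\cdot9^d+1$ picks. More than $8\cdot9^d$ of them retain the same side. Reversing the labels $1,\dots,N$ exchanges $\sigma$ and $\tau$, so we may assume that this is the right side.

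Keeping every other such pick gives $k_1<\dots<k_p$, with $p>4\cdot9^d$ and $k_{a+1}\ge k_a+2$, such that
$$\delta_i\le\delta_{k_a}\qquad\text{for }k_a\le i\le k_p.\tag{8}$$

Let $c_k$ be the centroid of $H\cup\{1,\dots,k\}$. Write $s_k=x_k-c_{k-1}=\rho_ku_k$, with $\rho_k>0$ and $|u_k|=1$. Then $c_k-c_{k-1}=s_k/(|H|+k)$. Since $x$ supports $\sigma$,
$$(x_j-c_{k-1})\cdot u_k\le\rho_k/2\qquad\text{for }j<k.\tag{9}$$
This gives $(x_{k+1}-x_k)\cdot u_{k+1}\ge\rho_{k+1}/2$, so $\rho_{k+1}\le2\delta_k$. The identity
$$x_{k+1}-x_k=s_{k+1}-\Big(1-\frac1{|H|+k}\Big)s_k$$
gives $\delta_k\le\rho_k+\rho_{k+1}$. We can therefore choose $j_a\in\{k_a,k_a+1\}$ with $\rho_{j_a}\ge\delta_{k_a}/2$. These indices are strictly increasing, and (8) yields
$$\rho_i\le4\rho_{j_a}\qquad\text{for }j_a\le i\le j_p.\tag{10}$$

By the standard volume bound, $9^d$ balls of radius $1/4$ cover the unit sphere. So five of the directions $u_{j_a}$ lie in one such ball, and their pairwise inner products are at least $7/8$. For two of these five indices $j<k$,
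$$x_j-c_{k-1}=s_j-\sum_{i=j}^{k-1}\frac{s_i}{|H|+i}.$$
By (10), the sum has norm at most $4N\rho_j/|H|\le\rho_j/10$. Then (9) gives
$$\rho_k\ge2\Big(\frac78-\frac1{10}\Big)\rho_j>\frac32\rho_j.$$
The last of the five lengths thus exceeds the first by a factor greater than $(3/2)^4>4$, contradicting (10). So $\sigma$ and $\tau$ are not adjacent. ∎
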